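# Compactness versus branching for objective-independent linearizations of binary quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Inductive linearization can represent the products of a binary quadratic program in $n$ variables with far fewer constraints than products. It is determined how much branching this saving entails, and when other linearizations entail less. The results concern linearizations that have a variable for each product and do not depend on the objective coefficients. Variable bounds are not counted as constraints. Branch-and-bound is applied to the original variables, without cutting planes, for objectives that the standard linearization solves at the root.

Suppose that the products are covered by a bounded number of variable sets on which every 0-1 pattern extends to a feasible solution. For a dense product set, at least $4n$ constraints, and a sufficiently large number $\kappa$ of products per constraint, the worst-case tree size for objectives with at most $t$ products is $2^{\Theta(\min\{n,t\kappa\})}$ for the best inductive linearization. It is $2^{\Theta(\min\{n,t\sqrt\kappa\})}$ for the best linearization overall. For $t=1$ and any product set, the number of constraints needed is given by a covering number, up to a logarithmic factor and $n$ further constraints. Finally, if all pairs are products, then $o(n^2)$ constraints force $|X|\,2^{-o(n)}$ leaves for every feasible set $X$.

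**Keywords** Binary quadratic programming · Linearization · Branch-and-bound · Lower bounds

**Mathematics Subject Classification** 90C09 · 90C11 · 90C20 · 90C57

## 1 Introduction

We study binary quadratic programs (BQPs) of the form

$$\min\ \sum_{\{i,j\}\in P}q_{ij}x_ix_j+c^Tx+c_0\qquad\text{s.t. } x\in X:=\{x\in\{0,1\}^n\mid Ax\le b\}.$$

The index set is $N:=\{1,\dots,n\}$, and the *products* $P$ are two-element subsets of $N$. Both $X$ and $P$ are non-empty. For $U\subseteq N$, we write $P[U]$ for the products contained in $U$. Logarithms without a stated base are binary.

The *standard linearization* replaces each product by a variable $y_{ij}$ subject to

$$y_{ij}\ge0,\qquad y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge x_i+x_j-1.\tag{1}$$

The *inductive linearization* of Mallach (2021a) instead multiplies valid linear constraints by factors $x_j$ and $1-x_j$. For the quadratic knapsack problem, $2n$ such constraints linearize all $\binom n2$ products. Mallach identifies cases in which an inductive linearization implies (1), and he expects weaker relaxations when right hand sides are large relative to the coefficients.

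With (1), the identity $y_{ij}=x_ix_j$ holds as soon as $x_i$ and $x_j$ are binary. Mallach's correctness proof uses, in addition, that all other variables of a multiplied constraint are binary. A solver may therefore have to branch on many variables to evaluate one product. We ask whether better multipliers, or an entirely different linearization of the same size, can avoid this.

The answers below concern objectives that (1) solves without branching. The first two assume that the constraints leave enough freedom (Condition 1), as does a cardinality constraint with right hand side $n/2$.

- **One product.** Up to $O(n)$ constraints, an inductive linearization needs $\Theta(|P|/s)$ constraints to guarantee trees with $2^s$ leaves. For arbitrary linearizations, and up to a further factor $O(\log s)$, the corresponding quantity is the number of sets of $s$ indices needed to cover $P$ (Corollary 7).
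- **Several products.** For dense $P$ and $m\ge4n$ constraints, with $\kappa=|P|/m$ sufficiently large, the optimal exponent for $t$ products is of order $\min\{n,t\kappa\}$ within the inductive technique. It is of order $\min\{n,t\sqrt\kappa\}$ overall (Corollary 10).
- **Enumeration.** If $P$ contains all pairs, every linearization with $o(n^2)$ constraints needs $|X|\,2^{-o(n)}$ leaves for some objective, whatever $X$ is (Theorem 11).

For example, take a knapsack with unit sizes and capacity $\lceil n/2\rceil$. Mallach's $2n$ constraints need $(\frac1{16}-o(1))2^n$ leaves for a single product. We give $2n$ other constraints, with auxiliary continuous variables, that need only $2^{O(\sqrt n)}$ leaves. No $O(n)$ constraints achieve $2^{o(\sqrt n)}$.

Throughout, the linearization may depend on $X$ and $P$, but not on the objective coefficients. Branching takes place in the space of $x$, and no cutting planes are added.

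Sect. 2 discusses earlier work. The model and the lower bound for one product are the subject of Sect. 3, and constructions follow in Sect. 4. Several products are treated in Sect. 5. We turn to examples in Sect. 6 and conclude in Sect. 7.

## 2 Earlier linearizations and lower bounds

The system (1) goes back to Glover and Woolsey (1974). Inductive linearization selects constraints from the reformulation-linearization technique of Adams and Sherali (1986). It extends the compact linearization of Liberti (2007), as revised by Mallach (2018), and it is evaluated computationally in Mallach (2021b).

Aggregating the inequalities (1) is another way to save constraints. Punnen and Kaur (2024) study it systematically. They obtain formulations with $2n$ constraints that attain the bound of (1) when the weights are chosen suitably for the instance. Our results show that such a dependence on the objective is unavoidable for dense product sets.

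Exponential lower bounds for branching on variables are due to Jeroslow (1974) and Chvátal (1980). General disjunctions are treated by Dadush and Tiwari (2020), Dey et al. (2023), Dey and Shah (2021), and Gläser and Pfetsch (2024). From this literature we take the idea of averaging the integer points of a leaf. The closest argument is that of Dey and Shah, who take the midpoint of two lot-sizing solutions and then improve its continuous variables. These works analyze given formulations. We are not aware of an earlier trade-off between tree size and the number of constraints that ranges over all linearizations.

Three further tools are borrowed. Lemma 2 is the usual trace bound for leverage scores, and we combine it with sampling in the spirit of Cohen et al. (2015). The use of entropy to show that a large set of binary vectors has few biased coordinates appears, e.g., in Chan et al. (2016). The shifting argument in the appendix is due to Alon (1983) and Frankl (1983).

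## 3 The branching caused by a single product

For binary $x$, let $y(x)\in\{0,1\}^P$ be its vector of products. A *linearization with $m$ constraints* is a polyhedron $L$ of points $(x,y,z)$, with $y\in\mathbb R^P$, given by

- the system $Ax\le b$, the bounds $0\le x\le1$ and $0\le y\le1$, and any bounds on the auxiliary continuous variables $z$;
- at most $m$ further constraints $Bx+Cy+Dz\le g$, some of which may be equations.

We require that every $x\in X$ extends to a point of $L$, and that every such extension has $y=y(x)$. Neither the coefficients nor the number of auxiliary variables is restricted. As in Mallach (2021a), variable bounds are not counted.

We call $L$ *star-shaped* if each row of $C$ has a *center*, i.e., an index that belongs to all products with a non-zero coefficient in that row. The inductive linearizations of Mallach (2021a, Sect. 3) are star-shaped, whichever valid constraints are multiplied. The center is the index of the multiplier, and induced products outside $P$ become part of $z$. Variants that replace $y_{ij}$ by a variable for a complemented product are outside our model.

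A *tree* has a convex subset of $\mathbb R^n$ at each leaf, and these sets together contain $X$. This includes branching on variables and on general disjunctions in $x$. Consider a linearized objective with integer coefficients and optimum $v$ over $X$. The tree *solves* it if no point of $L$ with $x$ in a leaf has value $v-1$ or less. Thus, bounds may be rounded up for pruning.

An objective is *easy* if it has integer coefficients and the relaxation of the standard linearization has value $v$. Let $\tau(L,t)$ be the least number of leaves that suffices for every easy objective with at most $t$ non-zero product coefficients. The tree may depend on the objective.

A set of binary vectors *shatters* $V\subseteq N$ if its projection to $V$ is $\{0,1\}^V$. Our lower bounds match the constructions under the following condition, in which $q$ is regarded as a constant.

**Condition 1** *There are $q$ sets shattered by $X$ such that each product is contained in one of them.*

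Unconstrained problems satisfy it with $q=1$. If $4$ divides $n$, the constraints $\sum_ix_i\le n/2$ and $\sum_ix_i=n/2$ each satisfy it with $q=6$: split $N$ into quarters and take all unions of two.

For a matching $M\subseteq P$ with index set $V(M)$, we use the objective

$$\varphi_M(x,y):=\sum_{\{i,j\}\in M}(1-x_i-x_j+y_{ij}).$$

It is non-negative by (1). If some $x\in X$ equals one on $V(M)$, then $\varphi_M$ is easy and has optimum zero.

We say that $F\subseteq P$ *moves* a product $e$ if there is a $d\in\mathbb R^P$ with

$$Cd=0,\qquad d_e=-1,\qquad |d_f|\le\tfrac1{16}\ \text{ for } f\in F\setminus\{e\},\qquad d_f=0\ \text{ otherwise.}$$

This property passes to supersets of $F$. Let $r(F)\le m$ be the rank of the columns of $C$ indexed by $F$.

**Lemma 2** *Every $F\subseteq P$ moves all but at most $257\,r(F)$ of its own elements.*

**Proof** Let $\Pi$ be the orthogonal projection of $\mathbb R^F$ onto the row space of the submatrix formed by these columns. Its diagonal is non-negative and sums to $r(F)$. Hence $\Pi_{ee}\le1/257$ for all but at most $257\,r(F)$ elements $e$.

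For such an $e$, with unit vector $u_e$, put $d=(\Pi u_e-u_e)/(1-\Pi_{ee})$ and extend it by zeros. Then $Cd=0$ and $d_e=-1$. Since $\|\Pi u_e\|^2=\Pi_{ee}$, we have

$$\sum_{f\ne e}d_f^2=\frac{\Pi_{ee}}{1-\Pi_{ee}}\le\frac1{256}.\qquad\square$$

The next lemma shows that a leaf can be pruned only if certain moves are impossible.

**Lemma 3** *Let a tree solve $\varphi_M$. Let $S\subseteq X$ be a non-empty set of points that lie in one leaf and equal one on $V(M)$. Denote the average of $(x,y(x))$ over $S$ by $(\bar x,\bar y)$, and put $K=\{i\in N\mid\bar x_i>7/8\}$.*

*(a) The set $\{f\in P\mid 1/8\le\bar y_f\le7/8\}$ moves no product of $M$.*

*(b) For more than half of the $x\in S$, the set $P[\operatorname{supp}x]\setminus P[K]$ moves no product of $M$.*

**Proof** By convexity, $\bar x$ lies in the leaf and $(\bar x,\bar y,\bar z)\in L$ for some $\bar z$. Moreover, $\varphi_M(\bar x,\bar y)=0$, and $\bar y_e=1$ for $e\in M$. There is therefore no $d$ with

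$$Cd=0,\qquad 0\le\bar y+d\le1,\qquad\sum_{e\in M}d_e=-1,\tag{2}$$

as $(\bar x,\bar y+d,\bar z)\in L$ would have value $-1$. A move as in (a) would satisfy (2), which proves (a).

If (b) fails, at least half of the $x\in S$ admit a vector $d^x$ that moves some product of $M$ using $P[\operatorname{supp}x]\setminus P[K]$. Let $d$ be the average of these vectors. Since $M\subseteq P[K]$, the entries of $d$ on $M$ are non-positive and sum to $-1$. Its other entries on $P[K]$ vanish.

For $f\notin P[K]$, we have $\bar y_f\le7/8$. Also, $d^x_f\neq0$ requires $y_f(x)=1$, so $|d_f|\le\frac1{16}\cdot2\bar y_f=\bar y_f/8$. Hence $d$ satisfies (2), a contradiction. $\square$

A *$\pi$-sample* of a set contains each element independently with probability $\pi$. In the star-shaped case, a row whose center is outside $U$ vanishes on $P[U]$. For a $\pi$-sample $U$ of any index set, this gives

$$\mathbb E\,r(P[U])\le\pi m.\tag{3}$$

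Let $\Phi_s(P')$ be the largest number of products of $P'$ contained in a set of at most $s$ indices.

**Theorem 4** *Let $L$ be a linearization with $m$ constraints, let $X$ shatter $V$, and put $\sigma=2+12\log\tau(L,1)$. Then every non-empty $P'\subseteq P[V]$ satisfies*

$$|P'|\le2^{14}\,m\,\Phi_\sigma(P').$$

*If $L$ is star-shaped, then also $|P'|\le2^{14}\,m\,\sigma$.*

**Proof** Call $e\in P'$ *pinned* in $Z\subseteq V$ if $e\subseteq Z$ and there is a set $K_e\supseteq e$ of at most $\sigma$ indices such that $P'[Z]\setminus P'[K_e]$ does not move $e$. We first find a $Z$ in which many products are pinned.

For every $Z\subseteq V$, fix an $x^Z\in X$ with $\operatorname{supp}x^Z\cap V=Z$. Let $e\in P'$, and take a tree with at most $\ell=\tau(L,1)$ leaves that solves $\varphi_{\{e\}}$. Partition the points $x^Z$ with $Z\supseteq e$ into at most $\ell$ classes, each contained in a leaf. Let $K(Z)$ be the intersection of $V$ with the set $K$ that Lemma 3 assigns to the class of $x^Z$.

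Choose $Z\supseteq e$ uniformly. Given its class, each coordinate in $K(Z)\setminus e$ has entropy below $2/3$. By subadditivity of entropy,

$$|V|-2\ \le\ \log\ell+|V|-2-\tfrac13\,\mathbb E\,|K(Z)\setminus e|.$$

So the expectation is at most $3\log\ell$, and $|K(Z)|\le\sigma$ holds with probability at least $3/4$. Together with Lemma 3(b), this shows that $e$ is pinned with probability at least $1/4$.

For a uniform $Z\subseteq V$, each $e\in P'$ is thus pinned with probability at least $1/16$. Fix a $Z$ with at least $|P'|/16$ pinned products.

Put $\Phi=\Phi_\sigma(P')\ge1$, and let $F$ be a $1/\Phi$-sample of $P'[Z]$. For a pinned $e$, we have $F\cap P'[K_e]=\{e\}$ with probability at least

$$\frac1\Phi\Big(1-\frac1\Phi\Big)^{\Phi-1}\ge\frac1{3\Phi}.$$

In this event, $e$ belongs to $F$ but is not moved by $F$. Lemma 2 gives $|P'|/(48\Phi)\le257m$, and the first claim follows.

In the star-shaped case, let $U$ be a $1/\sigma$-sample of $Z$, and put $F=P'[U]$. For a pinned $e$, we have $U\cap K_e=e$ with probability at least $1/(3\sigma^2)$. Again $e$ then belongs to $F$ and is not moved by it. Lemma 2 and (3) give $|P'|/(48\sigma^2)\le257m/\sigma$. $\square$

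**Remark 1** The proof only counts constraints that contain a variable $y_e$ with $e\in P[V]$.

**Remark 2** The hard objectives can be made to use all of $P$. Take an $x^*\in X$ that equals one on $V(M)$. To $4|P|\varphi_M$, add for each product outside $M$ the slack of an inequality (1) that is tight at $x^*$. The resulting objective is easy with optimum zero, and all of its product coefficients are non-zero. Each slack is at most two on $L$, so a tree that solves this objective also solves $\varphi_M$. Knowing which products occur in the objective therefore does not circumvent our lower bounds.

## 4 Obtaining linearizations that require little branching

Say that $U\subseteq N$ *decides* the product $\{i,j\}\subseteq U$ if $y_{ij}=x_ix_j$ holds at every point of $L$ whose $x$ is binary on $U$. Suppose that every product is decided by at most $s$ indices. Given an objective with $t$ products, branch on all variables of the $t$ deciding sets. At each leaf these products satisfy (1), so the bound is at least that of the standard linearization. Hence

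$$\tau(L,t)\le2^{\min\{n,ts\}},\tag{4}$$

and branching on single variables suffices.

We begin with the inductive technique, applied to short valid inequalities.

**Theorem 5** *For every $X$, $P$ and integer $s\ge2$, there is an inductive linearization with at most $2n+4|P|/(s-1)$ constraints that satisfies (4). It has no auxiliary variables.*

**Proof** For each $j$, split $\{i\mid\{i,j\}\in P\}$ into as few groups of size at most $s-1$ as possible. For each group $G$, multiply $\sum_{i\in G}x_i\le|G|$ by $x_j$ and by $1-x_j$:

$$\sum_{i\in G}y_{ij}\le|G|\,x_j,\qquad\sum_{i\in G}(x_i-y_{ij})\le|G|\,(1-x_j).$$

There are at most $n+2|P|/(s-1)$ groups. The constraints of the first kind force each product variable with a zero factor to vanish.

Let $x$ be binary on $G\cup\{j\}$. If $x_j=0$, then $y_{ij}=0$ for all $i\in G$. If $x_j=1$, the terms $x_i-y_{ij}$ are non-negative and have a non-positive sum, so they all vanish. Thus $G\cup\{j\}$ decides these products. $\square$

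One of these constraints serves fewer than $s$ products, although $s$ indices may contain $\binom s2$ of them. The next construction serves all of these with three constraints. Let $\operatorname{cov}_s(P)$ be the least number of sets of at most $s$ indices such that each product lies in one of them.

**Theorem 6** *For every $X$, $P$ and integer $s\ge2$, there is a linearization with at most $n+3\operatorname{cov}_s(P)$ constraints that satisfies (4).*

**Proof** Let $\mathcal U$ be a smallest cover, and let $Q\supseteq P$ consist of all pairs contained in a member of $\mathcal U$. Introduce $y_e\in[0,1]$ for $e\in Q$, and $\lambda_{U,k}\ge0$ for $U\in\mathcal U$ and $0\le k\le|U|$. Impose

$$\sum_{e\in Q:\,i\in e}y_e\le(n-1)\,x_i\qquad\text{for all } i\in N,\tag{5}$$

and, for all $U\in\mathcal U$,

$$\sum_k\lambda_{U,k}=1,\qquad\sum_kk\,\lambda_{U,k}=\sum_{i\in U}x_i,\qquad\sum_k\binom k2\lambda_{U,k}=\sum_{e\in Q[U]}y_e.\tag{6}$$

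Every $x\in X$ extends to a solution: use its true products, and put $\lambda_{U,k}=1$ for $k=\sum_{i\in U}x_i$.

Now let $x$ be binary on $U$, with $k_0$ ones there. By (5), the only variables $y_e$ with $e\in Q[U]$ that can be positive belong to the $\binom{k_0}2$ pairs of ones. By (6) and the convexity of $k\mapsto k(k-1)/2$, their sum is at least $\binom{k_0}2$. So all of them equal one, and $U$ decides every product in it. $\square$

**Remark 3** The ingredients are known. Constraints (5) aggregate inequalities of (1), and the lower bounds on $\sum_{e\in Q[U]}y_e$ expressed by (6) are the clique inequalities of Padberg (1989). One may prefer to count the bounds on $\lambda$ as constraints. Then (6) can be replaced by the extended formulation of size $O(\log s)$ for $\operatorname{conv}\{(k,k^2)\mid k=0,\dots,|U|\}$ due to Bogomolov et al. (2015), at the cost of a logarithmic factor.

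**Corollary 7** *Assume Condition 1, and let $s\ge2$ be an integer. Let $\mu(s)$ be the least number of constraints of a linearization with $\tau(L,1)\le2^s$. Define $\mu^*(s)$ likewise for inductive linearizations. Then, with constants depending only on $q$,*

$$\Omega\Big(\frac{|P|}s\Big)\le\mu^*(s)\le2n+\frac{4|P|}{s-1},$$

$$\Omega\Big(\frac{|P|}{\Phi_s(P)}+\frac{\operatorname{cov}_s(P)}{\log s}\Big)\le\mu(s)\le n+3\operatorname{cov}_s(P).$$

**Proof** The upper bounds are Theorems 5 and 6. For the lower bounds, consider a linearization with $m$ constraints and $\tau(L,1)\le2^s$, so that $\sigma\le13s$. For any $P'\subseteq P$, some shattered set contains at least $|P'|/q$ of its products. With $P'=P$, the second part of Theorem 4 gives the bound on $\mu^*$.

A set of at most $13s$ indices splits into at most $39$ parts of size at most $\lfloor s/2\rfloor$. Taking unions of two parts shows $\Phi_{13s}\le\binom{39}2\Phi_s$. By the first part of Theorem 4, there is thus a constant $\gamma=\gamma(q)$ with

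$$\Phi_s(P')\ge\frac{|P'|}{\gamma m}\qquad\text{for all }P'\subseteq P.$$

In particular, $m\ge|P|/(\gamma\Phi_s(P))$ and $|P|\le\gamma ms^2$.

Now cover $P$ greedily. Each step removes at least a $1/(\gamma m)$ fraction of the uncovered products. After $\lceil2\gamma m\ln s\rceil$ steps, at most $\gamma m$ products remain, and these can be covered one by one. Hence $\operatorname{cov}_s(P)=O(m\log s)$. $\square$

Apart from $O(n)$ constraints, the room for improving on the inductive technique thus depends on the small dense subgraphs of $(N,P)$. If $\Phi_s(P)=O(s)$, as for girth greater than $s$, the technique is optimal up to a constant factor. If $P$ contains all pairs and $s\le n$, it needs $\Theta(n^2/s)$ constraints, whereas the optimum is $\Theta(n^2/s^2)$.

## 5 Objectives with several products

From now on, an index set $W$ is said to move $e$ if $P[W\cup e]$ does.

**Lemma 8** *Let $W$ be a $\pi$-sample of $Y\subseteq N$, where $\pi>0$. The expected number of products in $P[Y]$ not moved by $W$ is at most $257m/\pi^2$. If $L$ is star-shaped, it is at most $257m/\pi$.*

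**Proof** Whether $W$ moves $e$ depends only on $W\setminus e$, and is thus independent of the event $e\subseteq W$. So $\pi^2$ times the expectation in question is the expected number of elements of $P[W]$ not moved by $P[W]$. Apply Lemma 2, together with (3) in the star-shaped case. $\square$

### 5.1 The order of the exponent

A few branching decisions might conceivably serve many products at once. We show that, in the worst case, the exponents add up instead. Let $\Delta$ be the largest number of products that share an index.

**Theorem 9** *Let $L$ be a linearization with $m\ge1$ constraints. Let $X$ shatter $V$, and suppose that $p:=|P[V]|\ge32\Delta$. Put $\rho=\sqrt{p/(2^{13}m)}$, or $\rho=p/(2^{13}m)$ if $L$ is star-shaped. If $\rho\ge16$, then for all $t\ge1$,*

$$\log\tau(L,t)\ge2^{-11}\min\{p/\Delta,\ t\rho\}.$$

**Proof** Put $h=64\log\tau(L,t)$. We show that

$$h\ge\min\Big\{\frac p{16\Delta},\ \frac{t\rho}8\Big\}\qquad\text{for }t\le\frac p{32\Delta}.\tag{7}$$

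This suffices. For larger $t$, monotonicity and (7), applied with $\lfloor p/(32\Delta)\rfloor\ge p/(64\Delta)$ products, give $h\ge p/(32\Delta)$. To prove (7), assume $h\le p/(16\Delta)$.

Let $M\subseteq P[V]$ be a matching of size $t$, and put $J=V\setminus V(M)$. For each pattern on $J$, choose one point of $X$ that has this pattern and equals one on $V(M)$. In a smallest tree solving $\varphi_M$, some leaf contains at least $2^{|J|}/\tau(L,t)$ of these points. Let $S$ be the set of chosen points in this leaf.

Lemma 13 in the appendix yields a set $H\subseteq J$ with $|H|\le h$ that has the following property. With $Y_M=J\setminus H$, the averages over $S$ satisfy $1/8\le\bar y_f\le7/8$ for all $e\in M$ and $f\in P[Y_M\cup e]\setminus\{e\}$. By Lemma 3(a), $Y_M$ moves no product of $M$. Furthermore,

$$|V\setminus Y_M|\le h+2t\le\frac p{8\Delta},$$

so at most $p/8$ products of $P[V]$ lie outside $P[Y_M]$.

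Now draw $M$ in $t$ steps, each time choosing uniformly a product of $P[V]$ disjoint from the previous ones. Independently, let $W$ be a $\pi$-sample of $V$ with $\pi=1/\rho$. Call $W$ *useful* if it moves all but at most $3p/8$ products of $P[V]$. Let $\mathcal E$ be the event that $W$ is useful and moves no product of $M$. We estimate its probability in two ways.

First fix a useful $W$. Each step has at least $p-2t\Delta\ge15p/16$ candidates, of which at most $3p/8$ are not moved. Hence $\Pr(\mathcal E)\le(2/5)^t$.

Now fix $M$. We have $W\subseteq Y_M$ with probability at least $(1-\pi)^{h+2t}\ge\exp(-2\pi(h+2t))$. Conditioned on this, $W$ moves no product of $M$ and is a $\pi$-sample of $Y_M$. By Lemma 8 and the choice of $\rho$, it leaves at most $p/16$ products of $P[Y_M]$ unmoved in expectation. With probability at least $3/4$, it leaves at most $p/4$ of them unmoved, and it is then useful. Altogether,

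$$\tfrac34\exp(-2\pi(h+2t))\le(2/5)^t.$$

Since $\frac43(2/5)^t\le(8/15)^t\le\exp(-t/2)$, we obtain $h+2t\ge t\rho/4$. As $\rho\ge16$, this gives $h\ge t\rho/8$. $\square$

**Corollary 10** *Assume Condition 1 and fix $\alpha>0$. Let $m\ge4n$, and let $\kappa=|P|/m$ exceed a sufficiently large constant. All constants depend only on $q$ and $\alpha$. For every $t\ge1$:*

*(a) If $|P|\ge\alpha n\Delta$, the minimum of $\tau(L,t)$ over all inductive linearizations with $m$ constraints is $2^{\Theta(\min\{n,\,t\kappa\})}$.*

*(b) If $|P|\ge\alpha n^2$, the minimum of $\tau(L,t)$ over all linearizations with $m$ constraints is $2^{\Theta(\min\{n,\,t\sqrt\kappa\})}$.*

**Proof** Some shattered set contains $p\ge|P|/q$ products, so $p/\Delta\ge\alpha n/q$ in both cases. From $4n\kappa\le|P|\le n^2/2$ we get $n\ge8\kappa$. For large $\kappa$, Theorem 9 therefore applies and gives both lower bounds.

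For the upper bound in (a), use Theorem 5 with $s=1+\lceil8\kappa\rceil$. It needs at most $2n+m/2\le m$ constraints.

For (b), partition $N$ into $k=\lfloor\sqrt{m/3}\rfloor$ blocks of size at most $\lceil n/k\rceil$. The unions of two blocks cover $P$ and have size $O(n/\sqrt m)=O(\sqrt\kappa)$. Theorem 6 needs at most $n+3\binom k2\le m$ constraints. $\square$

### 5.2 A scenario with almost complete enumeration

The tree whose leaves are the single points of $X$ solves every objective. With a subquadratic number of constraints, little can be saved over this tree. Condition 1 is not needed here.

**Theorem 11** *For every $\varepsilon>0$, there are $\gamma>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $P$ contain all pairs, and let $X$ be arbitrary. Then every linearization with $m\le\gamma n^2$ constraints satisfies*

$$\tau(L,\lfloor\varepsilon n\rfloor)\ge2^{-\varepsilon n}|X|.$$

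**Proof** Let $\eta$ be the binary entropy function. Choose $0<\delta<1/2$ with $\eta(\delta)+\delta^2\le\varepsilon/2$, and put

$$t=\lfloor\delta^2n/32\rfloor,\qquad\pi=\delta^4/1024,\qquad\gamma=(\pi\delta/65)^2.$$

Then $t\le\varepsilon n$. Suppose that $\ell:=\tau(L,t)<2^{-\varepsilon n}|X|$.

Let $M$ be a matching of size $t$. Partition $X$ according to the values on $V(M)$. For a non-empty part, let $M'\subseteq M$ consist of the products equal to one on it. Subdivide the part according to the leaves of a smallest tree solving $\varphi_{M'}$. This yields at most $4^t\ell$ classes.

Lemma 14 in the appendix assigns to each $x$ a set $Y_M(x)\subseteq\operatorname{supp}x$ that is shattered by the class of $x$. The assignment is injective on each class. The coordinates in $V(M)$ are constant on a class, so $Y_M(x)$ avoids them.

Choose from the class of $x$ one point for each pattern on $Y_M(x)$. Their averages satisfy $\bar y_f\in\{1/4,1/2\}$ for all $e\in M'$ and $f\in P[Y_M(x)\cup e]\setminus\{e\}$. By Lemma 3(a), $Y_M(x)$ moves no product of $M'=M\cap P[\operatorname{supp}x]$.

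By injectivity, the number of $x\in X$ with $|Y_M(x)|<\delta n$ is at most $4^t\ell\,2^{\eta(\delta)n}$. For large $n$, this is at most $|X|/2$. Draw $M$ from $P$ step by step, as in the proof of Theorem 9. By averaging, there is an $x^*\in X$ such that $|Y_M(x^*)|\ge\delta n$ with probability at least $1/2$. Put $Z=\operatorname{supp}x^*$.

Let $W$ be a $\pi$-sample of $N$, independent of $M$. Call it *rich* if it moves at least $\delta^2n^2/8$ products of $P[Z]$. Let $\mathcal E$ be the event that $W$ is rich and moves no product of $M\cap P[Z]$.

Fix a rich $W$. In each step, at most $2tn\le\delta^2n^2/16$ products are excluded. So the step draws a moved product of $P[Z]$ with probability at least $\delta^2/8$. Hence $\Pr(\mathcal E)\le\exp(-\delta^2t/8)$.

Now fix an $M$ for which $Y=Y_M(x^*)$ has at least $\delta n$ elements. For large $n$, we have $|P[Y]|\ge\delta^2n^2/4$. The event $W\subseteq Y$ has probability at least $\exp(-2\pi n)$, and it implies that $W$ moves no product of $M\cap P[Z]$. Conditioned on it, Lemma 8 bounds the expected number of unmoved products in $P[Y]$ by $257m/\pi^2\le\delta^2n^2/16$. So $W$ is rich with conditional probability at least $1/2$. It follows that

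$$\tfrac14\exp(-2\pi n)\le\exp(-\delta^2t/8).$$

But $2\pi n=\delta^4n/512$, while $\delta^2t/8\ge\delta^4n/256-1$. This is a contradiction for large $n$. $\square$

## 6 Example applications and computational aspects

### 6.1 The quadratic 0-1 knapsack problem

Consider the constraint $\sum_ia_ix_i\le b$ with positive sizes, and let all pairs be products. The formulation of Mallach (2021a, Sect. 6.3) has, for each $j\in N$, the constraints

$$\sum_{i\ne j}a_iy_{ij}\le(b-a_j)x_j,\qquad\sum_{i\ne j}a_i(x_i-y_{ij})\le b(1-x_j).\tag{8}$$

If $\nu$ items fit together, they form a shattered set, and only $2\nu$ of the constraints involve its products. By Theorem 4 and Remark 1, a single product then requires $2^{\Omega(\nu)}$ leaves for large $\nu$. Since one can take $\nu=\min\{n,\lfloor b/\max_ia_i\rfloor\}$, this quantifies the role that Mallach attributes to the ratio of right hand side to coefficients. For unit sizes, a direct argument gives more.

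**Theorem 12** *Let $a_i=1$ for all $i$, and let $b\ge4$ be an integer. Every tree that solves $(1-x_1)(1-x_2)$ with the linearization (8) has at least*

$$\sum_{k\le b-4,\ k\text{ even}}\binom{n-2}k$$

*leaves. For $b=\lceil n/2\rceil$, this is $(\frac1{16}-o(1))2^n$.*

**Proof** The sum counts the binary points with $x_1=x_2=1$ whose number of ones is even and at most $b-2$. Suppose that two of them share a leaf. They differ in two coordinates $i,j\notin\{1,2\}$. The midpoint of their extensions has $y_{12}=1$ and $y_{1i}=y_{2i}=y_{1j}=y_{2j}=1/2$.

Set $y_{12}$ to zero and these four variables to one. The left hand sides of (8) change only for the indices $i$ and $j$. There, the first one grows by one, which is at most its slack at the midpoint, and the second one decreases. The new point is thus feasible and has value $-1$, a contradiction. $\square$

For comparison, partition $N$ into $k=\lfloor\sqrt{2n/3}\rfloor$ nearly equal blocks, and apply (5) and (6) to the unions of two blocks. This takes at most $2n$ constraints and $O(n^{3/2})$ auxiliary variables, and it gives

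$$\tau(L,1)\le2^{(\sqrt6+o(1))\sqrt n}.$$

For $b=\lceil n/2\rceil$, Theorem 4 shows that any $O(n)$ constraints need $2^{\Omega(\sqrt n)}$ leaves, and that any $O(n)$ inductive constraints need $2^{\Omega(n)}$. One may also add (6) to (8) and omit (5), since (8) already forces products with a zero factor to vanish. This retains the strength of (8) with at most $3n$ constraints.

### 6.2 Assignment and traveling salesman problems

Mallach's linearizations of the quadratic assignment problem and of the symmetric quadratic traveling salesman problem imply (1). Easy objectives therefore require no branching. This is consistent with our results: both feasible sets have only $2^{o(n)}$ elements, where $n$ is the number of binary variables, and so they shatter no set of linear size.

### 6.3 Computational aspects

The constants in the general bounds are large, and we make no claim about running times on benchmark instances. The restrictions of the model also matter. A solver that separates the inequalities (1) disposes of every easy objective at the root. The lower bounds thus support separating (1) when a compact linearization is used in a general-purpose solver, or adapting the linearization to the objective.

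## 7 Conclusion and outlook

For objective-independent linearizations under Condition 1, we have related the number of constraints to the size of branch-and-bound trees. For single products, and up to $O(n)$ constraints, inductive linearization is optimal within a constant factor when small subgraphs of the product graph are sparse. For dense product sets, the exponent per product can be reduced from $\kappa$ to $\sqrt\kappa$, and no further.

Three questions remain open. The first is whether the factor $\log s$ in Corollary 7 can be removed. The second is the order of the exponent for several products and arbitrary linearizations when $P$ is sparse. The third is whether the exponent $\sqrt\kappa$ is attainable without auxiliary variables.

## Appendix: two facts about sets of binary vectors

Both arguments are standard (see Sect. 2) and are included for completeness.

**Lemma 13** *Let $S\subseteq\{0,1\}^J$ with $|S|\ge2^{|J|-k}$, and let $x$ be uniform in $S$. There is an $H\subseteq J$ with $|H|\le64k$ such that $1/8\le\Pr(x_i=x_j=1)\le7/8$ for all $i,j\in J\setminus H$, including $i=j$.*

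**Proof** Call a set $I$ of one or two indices *biased* if the probability that $x$ equals one on $I$ lies outside $[1/8,7/8]$. The law of $x_I$ then has total variation distance more than $1/8$ from the uniform law. By Pinsker's inequality, its entropy is at most $|I|-1/32$.

Take a maximal family of disjoint biased sets, say $u$ of them, and let $H$ be their union. Subadditivity gives $|J|-k\le|J|-u/32$, so $|H|\le2u\le64k$. By maximality, $J\setminus H$ contains no biased set. $\square$

**Lemma 14** *For every $S\subseteq\{0,1\}^N$, there is an injective map that assigns to each $x\in S$ a subset of $\operatorname{supp}x$ shattered by $S$.*

**Proof** The shift at $i$ changes $x_i$ from one to zero in each member $x$ for which the resulting vector is not yet a member. It is injective and only shrinks supports.

It also creates no new shattered set $Y$. This is clear if $i\notin Y$. If $i\in Y$ and the shifted family shatters $Y$, then each pattern on $Y\setminus\{i\}$ occurs in a member with $x_i=1$. That member was left unchanged, so both it and its neighbor with $x_i=0$ were present before the shift.

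Apply shifts until none has an effect. The final family is closed under changing ones to zeros, so it shatters the support of each of its members. Hence $S$ shatters these supports as well. Assign to $x$ the support of its final image. $\square$

## References

- Adams WP, Sherali HD (1986) A tight linearization and an algorithm for zero-one quadratic programming problems. *Manag Sci* 32(10):1274–1290
- Alon N (1983) On the density of sets of vectors. *Discrete Math* 46:199–202
- Bogomolov Y, Fiorini S, Maksimenko A, Pashkovich K (2015) Small extended formulations for cyclic polytopes. *Discrete Comput Geom* 53:809–816
- Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. *J ACM* 63(4):34
- Chvátal V (1980) Hard knapsack problems. *Oper Res* 28(6):1402–1411
- Cohen MB, Lee YT, Musco C, Musco C, Peng R, Sidford A (2015) Uniform sampling for matrix approximation. In: Proc. Innovations in Theoretical Computer Science, pp 181–190
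- Dadush D, Tiwari S (2020) On the complexity of branching proofs. In: Proc. 35th Computational Complexity Conference
- Dey SS, Dubey Y, Molinaro M (2023) Lower bounds on the size of general branch-and-bound trees. *Math Program* 198:539–559
- Dey SS, Shah P (2021) Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965
- Frankl P (1983) On the trace of finite sets. *J Comb Theory A* 34:41–45
- Gläser M, Pfetsch ME (2024) On computing small variable disjunction branch-and-bound trees. *Math Program* 206:145–173
- Glover F, Woolsey E (1974) Converting the 0-1 polynomial programming problem to a 0-1 linear program. *Oper Res* 22(1):180–182
- Jeroslow RG (1974) Trivial integer programs unsolvable by branch-and-bound. *Math Program* 6:105–109
- Liberti L (2007) Compact linearization for binary quadratic problems. *4OR* 5(3):231–245
- Mallach S (2018) Compact linearization for binary quadratic problems subject to assignment constraints. *4OR* 16:295–309
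- Mallach S (2021a) Inductive linearization for binary quadratic programs with linear constraints. *4OR* 19:549–570
- Mallach S (2021b) Inductive linearization for binary quadratic programs with linear constraints: a computational study. Preprint, *Optimization Online*
- Padberg M (1989) The boolean quadric polytope: some characteristics, facets and relatives. *Math Program* 45:139–172
- Punnen AP, Kaur N (2024) Revisiting some classical linearizations of the quadratic binary optimization problem. arXiv:2404.09437
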